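# On Antichain Completions of Pattern Setups: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pattern structures require every set of objects to have a greatest common description. When a description language fails this requirement, a standard remedy is to replace descriptions by antichains of descriptions. Belfodil, Kuznetsov, and Kaytoue showed that this remedy succeeds exactly for *pattern multistructures*, and they determined the resulting extents and intents. We give a shorter, self-contained proof of their full theorem, for arbitrary posets and arbitrary sets of objects. A meet of antichains is treated as the solution of one equation between sets. Solving it gives both implications and the intent at once. For a multistructure, the same solution supplies an explicit antichain for every intersection of extents.

## 1. Introduction

Pattern structures (Ganter and Kuznetsov 2001) extend Formal Concept Analysis (Ganter and Wille 1999) to objects whose descriptions have meets. Pattern setups (Lumpe and Schmidt 2015) keep only the order on descriptions, and so also cover languages such as sequences and graphs.

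For a small illustration, take the dataset below. Allow only the descriptions "the value is divisible by $d$" for $d\in\{2,3,12,18\}$, ordered by divisibility.

| object | $g_1$ | $g_2$ | $g_3$ | $g_4$ |
|---|---|---|---|---|
| value | 2 | 3 | 12 | 18 |

The objects $g_3$ and $g_4$ share exactly the descriptions $2$ and $3$. These are incomparable, so there is no greatest common description. Once antichains are admitted and read as conjunctions, $\{2,3\}$ fills the gap. In an infinite language this *antichain completion* may still lack meets. Belfodil, Kuznetsov, and Kaytoue (2019, Theorem 8.5), in a paper extending their work of 2018, proved that it is a pattern structure if and only if the original setup is a pattern multistructure. We refer to the 2019 paper as BKK and use the numbering of its arXiv version.

The closest earlier result is due to Boldi and Vigna (2016, Theorem 3). They show that the antichains of a poset form a lattice exactly when the intersection of the down-closures of any two antichains is again the down-closure of an antichain. Behind both results is the classical principle that join-dense extensions preserve existing meets. See Gil-Férez et al. (2017, Lemma 3.1), who trace join-completions to Banaschewski (1956). None of these results is assumed below.

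**Outline and Contributions.** The theorem is that of BKK, and the contribution is a simpler proof.

1. Section 2 proves two identities on antichains, which are the only tools needed.
2. Section 3 recalls pattern setups, structures and multistructures.
3. Section 4 proves the theorem, shows that its description of all extents can fail outside multistructures, and compares the proof with the original.
4. Section 5 concludes.

## 2. On Antichains and Down-Closures

Throughout this section, $(P,\le)$ is any poset and $X\subseteq P$. The image of a set $A$ under a mapping $f$ is written $f[A]$.

**Definition 2.1.** The **down-closure** of $X$ is ${\downarrow}X=\{p\in P\mid p\le x\text{ for some }x\in X\}$. An **antichain** is a set, possibly empty, in which no two distinct elements are comparable. We write $\mathscr A(X)$ for the set of antichains contained in $X$, and $\max(X)$ for the antichain of maximal elements of $X$.

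**Definition 2.2.** An element $m\in P$ is the **meet** of $X$ if it is the greatest lower bound of $X$. Equivalently, the elements below $m$ are exactly the lower bounds of $X$.

The next lemma says that union undoes $\mathscr A$, and that $\max$ undoes ${\downarrow}$ on antichains.

**Lemma 2.3.** *For every $X\subseteq P$ and every antichain $M\subseteq P$,*

$$\text{(a)}\quad\bigcup\mathscr A(X)=X,\qquad\qquad\text{(b)}\quad\max({\downarrow}M)=M.$$

*Proof.* (a) Singletons are antichains.

(b) A maximal element of ${\downarrow}M$ lies below an element of $M$, and so equals it. Conversely, if $m\in M$ and $m\le x\in{\downarrow}M$, then $m\le x\le m'$ for some $m'\in M$, which forces $m=m'=x$. ∎

**Definition 2.4.** For $S,T\in\mathscr A(P)$, write $S\leqq T$ if ${\downarrow}S\subseteq{\downarrow}T$ or, equivalently, if $S\subseteq{\downarrow}T$.

This relation is reflexive and transitive. It is antisymmetric by Lemma 2.3(b).

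## 3. Pattern Setups, Structures and Multistructures

We use the terminology of BKK.

**Definition 3.1.** A **pattern setup** $\mathbb P=(\mathcal G,(\mathcal D,\sqsubseteq),\delta)$ consists of a set $\mathcal G$ of objects, a poset $(\mathcal D,\sqsubseteq)$ of descriptions and a mapping $\delta:\mathcal G\to\mathcal D$. The **extent** of $d\in\mathcal D$ and the **cover** of $A\subseteq\mathcal G$ are

$$ext(d)=\{g\in\mathcal G\mid d\sqsubseteq\delta(g)\},\qquad cov(A)=\{d\in\mathcal D\mid A\subseteq ext(d)\}.$$

We put $cov^*(A)=\max(cov(A))$ and $\mathbb P_{ext}=ext[\mathcal D]$. The intersection of the empty family of extents is $\mathcal G$.

**Definition 3.2.** The setup $\mathbb P$ is:

- a **pattern structure** if $\delta[A]$ has a meet for every $A\subseteq\mathcal G$. This meet is the **intent** $int(A)$.
- a **pattern multistructure** if $cov(A)={\downarrow}cov^*(A)$ for every $A\subseteq\mathcal G$.

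Both conditions include $A=\emptyset$.

**Example 3.3.** The setup of the introduction is a multistructure, since every element of a finite poset lies below a maximal one. It is not a pattern structure, since $cov(\{g_3,g_4\})=\{2,3\}$ has no greatest element.

## 4. From Pattern Multistructures to Pattern Structures

### 4.1. On the Antichain Completion

**Definition 4.1.** The **antichain completion** of $\mathbb P$ is the pattern setup

$$\mathbb P^\triangledown=\big(\mathcal G,(\mathscr A(\mathcal D),\leqq),\delta^\triangledown\big),\qquad\delta^\triangledown(g)=\{\delta(g)\}.$$

Its extents and intents are denoted by $ext^\triangledown$ and $int^\triangledown$. The symbols ${\downarrow}$ and $\max$ continue to refer to $\sqsubseteq$.

**Theorem 4.2 (BKK, Theorem 8.5).** *Let $\mathbb P$ be any pattern setup.*

1. *For every $S\in\mathscr A(\mathcal D)$, $ext^\triangledown(S)=\bigcap ext[S]$. In particular, $\mathcal G=ext^\triangledown(\emptyset)\in\mathbb P^\triangledown_{ext}$.*
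2. *$\mathbb P^\triangledown$ is a pattern structure if and only if $\mathbb P$ is a pattern multistructure. In that case, $int^\triangledown(A)=cov^*(A)$ for every $A\subseteq\mathcal G$.*
3. *If $\mathbb P$ is a pattern multistructure, then $\mathbb P^\triangledown_{ext}=\{\bigcap\mathcal E\mid\mathcal E\subseteq\mathbb P_{ext}\}$.*

*Proof.* (1) By definition, $S\leqq\{\delta(g)\}$ says that $d\sqsubseteq\delta(g)$ for every $d\in S$.

(2) Fix $A\subseteq\mathcal G$. By (1), the lower bounds of $\delta^\triangledown[A]$ form the set $\mathscr A(cov(A))$. The antichains below an antichain $M$ form the set $\mathscr A({\downarrow}M)$. Hence, by Lemma 2.3(a),

$$M\text{ is the meet of }\delta^\triangledown[A]\iff\mathscr A({\downarrow}M)=\mathscr A(cov(A))\iff{\downarrow}M=cov(A).\tag{$*$}$$

Apply $\max$ to the last equation. By Lemma 2.3(b), the only antichain that can solve it is $M=cov^*(A)$. So the meet exists exactly when ${\downarrow}cov^*(A)=cov(A)$, and it is then $cov^*(A)$.

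(3) The inclusion $\subseteq$ follows from (1). Given $\mathcal E\subseteq\mathbb P_{ext}$, put $A=\bigcap\mathcal E$ and $M=cov^*(A)$. If $ext(d)\in\mathcal E$, then $d\in cov(A)={\downarrow}M$, so $ext(d)$ contains $ext(m)$ for some $m\in M$. Since also $M\subseteq cov(A)$,

$$A\subseteq\bigcap ext[M]\subseteq\bigcap\mathcal E=A.$$

Thus $A=ext^\triangledown(M)$. ∎

**Example 4.3.** In the setup of the introduction, take $A=ext(2)\cap ext(3)=\{g_3,g_4\}$. The solution of $(*)$ is $M=\{2,3\}$, and $ext^\triangledown(M)=A$. No single description has this extent.

**Note 1.** BKK state the formula in (3) without repeating the multistructure hypothesis, but their proof uses it, and it cannot be dropped. Take $\mathcal G=\mathcal D=\mathbb N$ with the usual order and $\delta(n)=n$. Every antichain has at most one element, so the extents of $\mathbb P$ and of $\mathbb P^\triangledown$ are exactly the tails $\{n,n+1,\dots\}$. The intersection of all tails is empty, and so is not an extent of $\mathbb P^\triangledown$.

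**Note 2.** The calculation $(*)$ applies to any family $\mathcal F$ of antichains. Its lower bounds form $\mathscr A(X)$ with $X=\bigcap_{T\in\mathcal F}{\downarrow}T$, where $X=\mathcal D$ if $\mathcal F$ is empty. So an antichain $M$ is the meet of $\mathcal F$ exactly when ${\downarrow}M=X$. For pairs of antichains this is the condition of Boldi and Vigna (2016), who prove its necessity by contradiction, using joins of antichains.

### 4.2. On the Original Proof

Several ingredients above come from BKK: the computation of extents and lower bounds, the use of singleton antichains, and Lemma 2.3(b), which is their Lemma 8.2 with a shorter proof. Their argument is already elementary, and the present one simplifies it in two places.

- **The equivalence.** BKK prove two separate implications. One verifies a candidate meet. The other starts from an unknown meet, obtains one inclusion from singletons, and obtains the reverse inclusion from the closure properties of ${\downarrow}$ (their Lemma 2.18). Here, being a meet is written as an equality with $\mathscr A$ on both sides, and $\mathscr A$ is cancelled. This step is reversible, so it replaces both implications and both inclusions.

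- **The extents.** BKK use the fact that the extents of a pattern structure are closed under intersection. They derive it from the Galois connection between extent and intent, the closure operator it induces, and the correspondence between closure operators and closure systems (Ganter and Wille 1999, Proposition 8 and Theorem 1). Here, the natural candidate $cov^*(A)$ is checked directly by one chain of inclusions. This needs none of that theory, and does not use part (2).

## 5. Conclusion and Discussion

The completion theorem comes down to the equation ${\downarrow}M=cov(A)$ in an unknown antichain $M$. The completion is a pattern structure when this equation has a solution for every $A$. The setup is a multistructure when $cov^*(A)$ is a solution for every $A$. The two conditions agree because no other solution is possible.

The proof uses no finiteness assumption, chain condition or choice principle. It also treats each set of objects separately. In an arbitrary pattern setup, it therefore identifies the sets $A$ that have a greatest common description in the completion: they are those with $cov(A)={\downarrow}cov^*(A)$.
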